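\documentclass[a4paper]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\title{The Disparate Effects of Strategic Manipulation:\\ Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier that ignores group membership can still treat two groups differently if one finds it cheaper to manipulate its features. Hu, Immorlica, and Vaughan state two central theorems about this effect. The first says that, under linear costs, each group can be classified perfectly on its own, and that an undominated classifier neither rejects qualified members of the advantaged group nor admits unqualified members of the disadvantaged group. We prove all but the last clause in a few lines, without computing a best response. The last clause is false, so the theorem cannot be proved as stated. In a two-dimensional example where the groups differ only in one cost coefficient, every optimal classifier admits unqualified disadvantaged candidates. For monotone classifiers, we determine exactly which costs of the disadvantaged group guarantee the clause. The second theorem says that an optimal subsidy can harm candidates in both groups while helping none. We prove it at full strength by an exact calculation with linear costs.
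\end{abstract}

\section{Introduction}

An admissions office that publishes its standard invites applicants to spend money on meeting it. If the office raises the standard to allow for this spending, it turns away qualified applicants who cannot pay. If it does not, it admits unqualified applicants who can. Hu, Immorlica, and Vaughan \cite{hu} model this dilemma as a game between a learner and two groups of candidates, an advantaged group $A$ and a disadvantaged group $B$ whose manipulation costs are higher.

Their main structural result \cite[Theorem 1]{hu} makes three assertions about the game with $d$ features and linear costs.
\begin{itemize}
\item[(P)] For each group, some classifier makes no error on that group.
\item[(A)] Undominated classifiers have no false negatives on group $A$.
\item[(B)] Undominated classifiers have no false positives on group $B$.
\end{itemize}
Their proof characterizes all best responses to a linear classifier, builds a perfect hyperplane for each group, compares the two hyperplanes, and then derives (A) by cases on group and error type. Assertion (B) is left to an analogous argument.

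We show that the best responses, the comparison, and the cases can all be dropped. The perfect classifier for $A$ admits no unqualified candidate \emph{of either group}, so the learner loses nothing by accepting whatever it accepts. This gives (A) at once.

The same viewpoint shows why (B) is different. A candidate is admitted by the union of two acceptance regions exactly when one of them admits her. But she may be able to reach each of two regions without being able to reach their intersection. We turn this into a counterexample to (B). Thus our version of the first theorem necessarily falls short of the published statement. We recover (B) for monotone classifiers when group $B$'s costs are proportional to its true weights, and we show that this condition cannot be weakened.

We then turn to their main welfare result, that subsidies can harm both groups \cite[Theorem 2]{hu}, and prove it in full. The original argument uses square-root costs and reports numerical equilibria without deriving their optimality. We choose a linear instance in which exactly one strategy removes all errors. This identifies the equilibrium, and the payoffs can then be compared by inspection.

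\subsection{Related Work}

The game descends from the Stackelberg models of Br\"uckner \& Scheffer \cite{bruckner} and Hardt et al.\ \cite{hardt}. Milli et al.\ \cite{milli} studied unequal burdens concurrently with \cite{hu}, in a model whose optimal classifiers are thresholds on one score. More recently, Bong \cite{bong} has studied the tradeoffs forced by a common threshold when groups have different costs. Our counterexample depends on the learner's freedom to choose the score as well as the threshold.

The closest work is \cite{hu} itself. We know of no other proof of either theorem and no earlier counterexample to (B). The shifted hyperplane in our Theorem~\ref{thm:main}, and the idea of taking a union with it, are theirs; our contribution there is the shorter verification. The shift also appears in Ahmadi et al.\ \cite{ahmadi}, and Sundaram et al.\ \cite{sundaram} give the corresponding dual-norm formula for the cost of reaching a hyperplane. Our subsidy instance takes its mechanism from \cite[Example 2]{hu}, where the learner raises her threshold just enough to offset a small subsidy.

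Describing candidates only by the reports they can reach is standard in work on reporting structures and manipulation graphs \cite{zhang,lechner}. Trachtenberg \& Rosenfeld \cite{trachtenberg} use the observation that a point cannot be separated from a set of points whose reachable reports cover its own. Our counterexample is a covering of this kind, with one covering candidate from each group. The proofs below use no result from these papers.

\section{Model Formalization}

A candidate is a pair $(m,\bx)$ with group $m\in\{A,B\}$ and features $\bx\in[0,1]^d$. She is \emph{qualified}, written $h_m(\bx)=1$, if $\bw_m\cdot\bx\ge\tau_m$, where $\bw_m\ge0$. Each group has a cost vector $\bc_m$ with positive entries. Inequalities between vectors are componentwise. As in \cite{hu}, we assume
\begin{equation}\label{eq:order}
\bc_A\le\bc_B,\qquad h_A(\bx)\le h_B(\bx)\quad\text{for all }\bx\in[0,1]^d.
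\end{equation}

\begin{definition}[Strategic Classification Game with Groups \cite{hu}]
Group $m$ has population share $p_m$ and feature distribution $\mathcal D_m$. The learner publishes a classifier, which we identify with its Borel set $S\subseteq\mathbb R^d$ of accepted reports. Candidate $(m,\bx)$ chooses a report $\by\ge\bx$, pays $\bc_m\cdot(\by-\bx)$, and gains $1$ if $\by\in S$. The learner's penalty is $C_{FP}$ times the probability of admitting an unqualified candidate plus $C_{FN}$ times the probability of rejecting a qualified one.
\end{definition}

A candidate will pay at most $1$ for admission. We say that she can \emph{reach} the reports in
\[
\Delta_m(\bx)=\{\by\ge\bx:\ \bc_m\cdot(\by-\bx)\le1\},
\]
and that $S$ \emph{admits} her if $S\cap\Delta_m(\bx)\ne\emptyset$. By \eqref{eq:order}, $\Delta_B(\bx)\subseteq\Delta_A(\bx)$. Hence, for every $S$,
\begin{equation}\label{eq:nest}
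S\text{ admits }(B,\bx)\implies S\text{ admits }(A,\bx).
\end{equation}

\subsubsection*{Remark on dominance}
Two notions appear in \cite{hu}. In its Section 3.1, $S'$ dominates $S$ if it has a smaller penalty for all $C_{FP},C_{FN}>0$. Under this notion, ``no errors'' must be read up to probability zero. The proof of its Theorem 1 compares errors candidate by candidate, so we also say that $S'$ dominates $S$ \emph{pointwise} if the candidates it misclassifies form a proper subset of those that $S$ misclassifies. We prove (A), and refute (B), under both notions. Unless we say otherwise, dominance refers to the first.

\subsubsection*{Remark on feasible reports}
Like the proof in \cite{hu}, we let an indifferent candidate manipulate, and we treat every vertex $\bx+\be_i/c_{m,i}$ as a feasible report. The main text of \cite{hu} intersects the simplex with the unit cube, but under that restriction even (P) can fail. For $d=1$, unit cost, and $\tau=1/2$, the candidate at $0$ can imitate everyone. In our counterexample, all reports reachable by the population lie in the cube, so the choice of convention does not affect it.

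\section{Equilibrium Analysis}\label{sec:eq}

We begin with thresholds on a single feature, which explain the appeal of (A) and (B) and supply the formula needed for subsidies.

\subsection{One-dimensional Features}

A candidate with marginal cost $k>0$ who faces the threshold classifier $[\sigma,\infty)$ is admitted exactly when $x$ is at least the \emph{cutoff} $\ell=\sigma-1/k$. Her payoff is
\begin{equation}\label{eq:payoff}
\phi\big(1-k(\sigma-x)\big)=\phi\big(k(x-\ell)\big),\qquad\text{where }\phi(t)=\min\{1,\max\{0,t\}\}.
\end{equation}
With true labels given by $x\ge\tau_m$ and $\tau_B\le\tau_A$, the threshold $\sigma_m=\tau_m+1/c_m$ is perfect for group $m$, and $\sigma_B\le\sigma_A$. Going above $\sigma_A$ only adds false negatives, and going below $\sigma_B$ only adds false positives. So for thresholds, (A) and (B) are indeed symmetric.

\subsection{General $d$-Dimensional Feature Vectors}\label{sec:dd}

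\begin{theorem}[Perfect and Undominated Classifiers]\label{thm:main}
In every dimension, each group has a perfect linear classifier, and undominated classifiers have no false negatives on group $A$.
\end{theorem}

\begin{proof}
Let $\rho_m=\max_i w_{m,i}/c_{m,i}$ and $H_m=\{\by:\bw_m\cdot\by\ge\tau_m+\rho_m\}$. The simplex $\Delta_m(\bx)$ has vertices $\bx$ and $\bx+\be_i/c_{m,i}$, so the maximum of $\bw_m\cdot\by$ on it is $\bw_m\cdot\bx+\rho_m$. Thus $H_m$ admits $(m,\bx)$ exactly when she is qualified.

If $H_A$ admits $(B,\bx)$, then it admits $(A,\bx)$ by \eqref{eq:nest}, so $h_B(\bx)\ge h_A(\bx)=1$. Thus $H_A$ admits only qualified candidates. Replacing any $S$ by $S\cup H_A$ therefore creates no error and corrects every false negative on $A$. If $S$ has such errors, it is dominated.
\end{proof}

The analogous step for (B) would replace $S$ by $S\cap H_B$. This removes the false positives on $B$, but it may also remove every accepted report within reach of a qualified candidate. The next example shows that no other replacement works either.

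\begin{example}[Assertion (B) is false]\label{ex:counter}
Let $d=2$, $\bc_A=(2,10)$, $\bc_B=(10,10)$, $p_A=p_B=\frac12$, and $C_{FP}=C_{FN}=1$. In both groups, a candidate is qualified when $2x_1+x_2\ge1.49$, and features are distributed as follows.
\[
\begin{array}{ccc}
\text{point}&\text{probability}&\text{qualified}\\\hline
\bx=(0.50,\,0.50)&3/7&\text{yes}\\
\bu=(0.47,\,0.54)&1/7&\text{no}\\
\bz=(0.49,\,0.48)&3/7&\text{no}
\end{array}
\]
We claim that
\begin{equation}\label{eq:cover}
\Delta_B(\bx)\subseteq\Delta_B(\bu)\cup\Delta_A(\bz).
\end{equation}
Take $\by=\bx+(s,t)$ with $s,t\ge0$ and $s+t\le0.1$. If $t\ge0.05$, then $\by\ge\bu$, and $(B,\bu)$ pays $10(s+t)-0.1\le0.9$ to report $\by$. Otherwise $(A,\bz)$ can report $\by\ge\bz$ at cost $2(s+t)+8t+0.22\le0.82$. This proves \eqref{eq:cover}.

The halfspace $S^*=\{y_2\ge0.59\}$ admits exactly the candidates whose second feature is at least $0.49$. It errs only at $\bu$, and its penalty is $1/7$. A classifier that errs on $(B,\bx)$ or $(A,\bz)$ has penalty at least $3/14>1/7$. Any other classifier admits $(B,\bu)$ by \eqref{eq:cover}, hence also $(A,\bu)$ by \eqref{eq:nest}, and has penalty at least $1/7$.

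So $S^*$ is optimal among all classifiers, and in particular undominated. Moreover, \emph{every} optimal classifier admits the unqualified candidate $(B,\bu)$.
\end{example}

Here the learner ignores the first feature because group $A$ inflates it too easily, and an unqualified member of $B$ with a good second feature benefits. Since $S^*$ is a halfspace, restricting the learner to linear classifiers does not restore (B). The example also contradicts \cite[Proposition 4]{hu}, which is derived from (B). The appendix shows that the failure persists for continuous distributions and under pointwise dominance.

To state what remains true, call $S$ \emph{monotone} if $\by\in S$ and $\by'\ge\by$ imply $\by'\in S$. Thresholds and halfspaces with nonnegative weights are monotone.

\begin{proposition}[When Assertion (B) Holds]\label{prop:sharp}
Fix $\bc_B$, $\bw_B\ne0$, and $\tau_B$.
\begin{enumerate}
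\item If $\bw_B$ is proportional to $\bc_B$, then a classifier that is undominated within the class of monotone classifiers has no false positives on $B$ and no false negatives on $A$.
\item Suppose they are not proportional, and the hyperplane $\bw_B\cdot\bx=\tau_B$ meets $(0,1)^d$. Then there is a game with these parameters, $h_A=h_B$, and $\mathcal D_A=\mathcal D_B$ in which a monotone halfspace is optimal among all classifiers and every optimal classifier has false positives on $B$ with positive probability.
\end{enumerate}
\end{proposition}

Proportionality is automatic when $d=1$. In general it means that all features are equally good ways for a member of $B$ to inflate her true score, so that a qualified candidate can reach $H_B$ by continuing upward from any report she can reach. Without it, the covering \eqref{eq:cover} can be rebuilt near any interior point of the true boundary. The proof is in the appendix.

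\section{Learner Subsidy Strategies}

\subsection{Subsidy Formalization}

As in \cite[Section 4]{hu}, there is now one feature and the learner uses a threshold $\sigma$.

\begin{definition}[Proportional subsidy \cite{hu}]
The learner also chooses $\beta\in[0,1]$. Members of $B$ pay the fraction $\beta$ of their manipulation costs, and the learner pays the rest. If $\ell$ is the resulting cutoff for $B$, her bill is
\[
(1-\beta)\int_\ell^\sigma c_B\cdot(\sigma-x)\,d\mathcal D_B(x).
\]
She minimizes her error penalty plus $\lambda$ times this bill, for a given $\lambda\ge0$. The game without subsidies fixes $\beta=1$.
\end{definition}

\subsection{Group Welfare Under Subsidy Plans}

By \eqref{eq:payoff}, a candidate facing a fixed cutoff prefers a \emph{high} marginal cost. Her surplus is what she saves relative to the last candidate admitted, and a subsidy shrinks that saving. It therefore suffices to find a game in which the learner subsidizes $B$ without moving its cutoff.

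\begin{theorem}[{Subsidies can harm both groups; \cite[Theorem 2]{hu}}]\label{thm:subsidy}
There is a game in which allowing proportional subsidies raises no candidate's equilibrium payoff and strictly lowers the payoff of a positive fraction of each group.
\end{theorem}

\begin{proof}
Let both groups be uniform on $[0,1]$, and take
\[
p_A=p_B=\tau_A=\tau_B=\tfrac12,\quad c_A=4,\quad c_B=8,\quad C_{FP}=2,\quad C_{FN}=4,\quad\lambda=0.
\]
In each group, wrongly admitted candidates cost the learner $1$ per unit length and wrongly rejected ones cost $2$. The cutoffs are $\sigma-\frac14$ for $A$ and $\sigma-\frac1{8\beta}$ for $B$. If $\beta=0$, all of $B$ is admitted.

Without subsidies, the penalty for $\sigma\in[\frac58,\frac34]$ is $(\frac34-\sigma)+2(\sigma-\frac58)$, and moving beyond either endpoint only adds errors. So the unique optimum is $\sigma=\frac58$. With subsidies, the penalty is zero exactly when both cutoffs equal $\frac12$. So the unique optimum is $(\sigma,\beta)=(\frac34,\frac12)$. By \eqref{eq:payoff}, the payoffs are
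\[
\begin{array}{c|cc}
&\text{without subsidies}&\text{with subsidies}\\\hline
A&\phi\big(4(x-\frac38)\big)&\phi\big(4(x-\frac12)\big)\\[2pt]
B&\phi\big(8(x-\frac12)\big)&\phi\big(4(x-\frac12)\big)
\end{array}
\]
Nobody gains, and every candidate with $\frac12<x<\frac34$ loses.
\end{proof}

The choice $\lambda=0$ is permitted in \cite{hu}, but the conclusion does not depend on the subsidy being free.

\begin{proposition}[Costly Subsidies]\label{prop:lambda}
The game above has the same unique equilibrium strategies, and hence the same candidate payoffs, for every $\lambda\in[0,\frac12]$.
\end{proposition}

\begin{proof}
The game without subsidies does not involve $\lambda$. With subsidies, $(\frac34,\frac12)$ makes no errors and has bill $\frac18$. Any strategy at least as good has error penalty at most $\frac1{16}$. So it has $\beta>0$, both cutoffs within $\frac1{16}$ of $\frac12$, and $\sigma<1$. Write $r=\frac1{8\beta}=\frac14+\delta$. The cutoffs differ by $|\delta|$, so the error penalty is at least $|\delta|$. The bill is
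\[
4(1-\beta)r^2=4r^2-\tfrac r2=\tfrac18+\tfrac32\delta+4\delta^2.
\]
The total is thus at least $\frac\lambda8+\frac14|\delta|$. This forces $\delta=0$ and then zero error, so $(\sigma,\beta)=(\frac34,\frac12)$.
\end{proof}

\section{Discussion}

Two of the conclusions of Hu, Immorlica, and Vaughan have very simple causes. Qualified members of the advantaged group are always admitted because they can reach reports that no unqualified candidate can. A subsidy can hurt its recipients because, once the learner adjusts her threshold, it reduces the value of being better than the marginal candidate.

The failure of (B) does not reverse their social message. By \eqref{eq:order} and \eqref{eq:nest}, whenever an unqualified member of $B$ is admitted, a member of $A$ with the same features is also unqualified and also admitted. What fails is the claim that errors on the disadvantaged group run in only one direction. With several features, a learner may respond to unequal costs by changing which features she trusts, and then she can make both kinds of error on that group.

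\begin{thebibliography}{10}

\bibitem{hu}
Lily Hu, Nicole Immorlica, and Jennifer Wortman Vaughan.
\newblock The disparate effects of strategic manipulation.
\newblock In {\em Conference on Fairness, Accountability, and Transparency}, pages 259--268, 2019. Numbering follows arXiv:1808.08646.

\bibitem{bruckner}
Michael Br\"uckner and Tobias Scheffer.
\newblock Stackelberg games for adversarial prediction problems.
\newblock In {\em ACM SIGKDD Conference on Knowledge Discovery and Data Mining}, 2011.

\bibitem{hardt}
Moritz Hardt, Nimrod Megiddo, Christos Papadimitriou, and Mary Wootters.
\newblock Strategic classification.
\newblock In {\em Innovations in Theoretical Computer Science}, 2016.

\bibitem{milli}
Smitha Milli, John Miller, Anca D. Dragan, and Moritz Hardt.
\newblock The social cost of strategic classification.
\newblock arXiv:1808.08460, 2018.

\bibitem{bong}
Suhwan Bong.
\newblock Strategic causal policy learning with manipulable eligibility.
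\newblock arXiv:2611.14572, 2026.

\bibitem{ahmadi}
Saba Ahmadi, Hedyeh Beyhaghi, Avrim Blum, and Keziah Naggita.
\newblock On classification of strategic agents who can both game and improve.
\newblock arXiv:2203.00124, 2022.

\bibitem{sundaram}
Ravi Sundaram, Anil Vullikanti, Haifeng Xu, and Fan Yao.
\newblock PAC-learning for strategic classification.
\newblock arXiv:2012.03310, 2020.

\bibitem{zhang}
Hanrui Zhang and Vincent Conitzer.
\newblock Incentive-aware PAC learning.
\newblock In {\em AAAI Conference on Artificial Intelligence}, 2021.

\bibitem{lechner}
Tosca Lechner and Ruth Urner.
\newblock Learning losses for strategic classification.
\newblock arXiv:2203.13421, 2022.

\bibitem{trachtenberg}
Benyamin Trachtenberg and Nir Rosenfeld.
\newblock Strategic classification with non-linear classifiers.
\newblock arXiv:2505.23443, 2025.

\end{thebibliography}

\appendix
\section{Appendix}

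\subsection{Proofs from Section~\ref{sec:dd}}

This appendix concerns only assertion (B). Theorems~\ref{thm:main} and~\ref{thm:subsidy} do not depend on it.

\subsubsection{Proof of Proposition~\ref{prop:sharp}}

\textbf{Part 1.} Here $\bw_B=\rho_B\bc_B$. Given a monotone $S$, let $S'=(S\cap H_B)\cup H_A$, which is also monotone. By the proof of Theorem~\ref{thm:main}, $S'$ has no false negatives on $A$ and no false positives on $B$, and each of its false positives on $A$ is one of $S$.

Now suppose that a qualified $(B,\bx)$ can reach $\by\in S$. Increase a coordinate of $\by$ until the cost from $\bx$ is exactly $1$. The new report $\by'$ lies in $S$ by monotonicity. It lies in $H_B$ because $\bw_B\cdot\by'=\bw_B\cdot\bx+\rho_B\ge\tau_B+\rho_B$. So $S'$ admits her too. Thus every error of $S'$ is an error of $S$, and $S'$ dominates $S$ if $S$ has false positives on $B$ or false negatives on $A$.

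\medskip\noindent
\textbf{Part 2.} Put $\bv_i=\be_i/c_{B,i}$, and number the coordinates so that $\bw_B\cdot\bv_1>\bw_B\cdot\bv_2\ge0$. Set $h_A=h_B$, $c_{A,2}=c_{B,2}$, and $c_{A,i}=c_{B,i}/2$ for $i\ne2$. Choose $\bx\in(0,1)^d$ on the true boundary, and $\varepsilon\in(0,\frac14]$ small enough that
\[
\bu=\bx-\varepsilon\bv_1+\varepsilon\bv_2,\qquad \bz=\bx-\varepsilon\bv_1-\varepsilon\bv_2
\]
lie in the cube. Then $\bx$ is qualified, while $\bu$ and $\bz$ are not.

Write $\by\in\Delta_B(\bx)$ as $\bx+\sum_it_i\bv_i$ with $t_i\ge0$ and $\sum_it_i\le1$. If $t_2\ge\varepsilon$, then $\by\ge\bu$, and $(B,\bu)$ pays $\sum_it_i\le1$ to report it. Otherwise $(A,\bz)$ can report $\by\ge\bz$ at cost
\[
\tfrac12\sum_it_i+\tfrac12t_2+\tfrac32\varepsilon\le\tfrac12+2\varepsilon\le1.
\]
So \eqref{eq:cover} holds. The halfspace $\{y_2\ge x_2+1/c_{B,2}\}$ admits $\bx$ and $\bu$ and rejects $\bz$ in both groups. With the probabilities and penalties of Example~\ref{ex:counter}, the comparison of $1/7$ with $3/14$ made there applies unchanged. \qed

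\subsubsection{Example~\ref{ex:counter} with continuous distributions}

Spread each atom uniformly over the axis-parallel square of side $0.002$ centered on it. True scores change by at most $0.003$, so neither the labels nor the decisions of $S^*$ change. Each coordinate of a difference between two points changes by at most $0.002$. In the proof of \eqref{eq:cover}, all moves therefore remain upward, and the cost bounds become $0.94$ and $0.844$.

Hence a classifier that admits any member of $B$ from the square at $\bx$ admits either all members of $B$ from the square at $\bu$ or all members of $A$ from the square at $\bz$. The same comparison of penalties follows. Both cost bounds are below $1$, and no candidate is indifferent under $S^*$, so tie-breaking plays no role. \qed

\subsubsection{Example~\ref{ex:counter} under pointwise dominance}

We now count errors on every candidate in the cube. Let $\by^*=(0.5,0.6)$, let $N$ be the set of unqualified candidates who cannot reach $\by^*$, and let $T$ be the set of reports that no member of $N$ can reach. Its complement is a countable union of compact sets, so $T$ is Borel. Since $\by^*\in T$, the classifier $T$ admits both $(B,\bx)$ and the unqualified $(B,\bu)$. We show that $T$ is pointwise undominated.

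Suppose every error of $S$ is an error of $T$. Then $S$ rejects all of $N$, so $S\subseteq T$, and $S$ makes every false negative that $T$ makes. Also $S$ admits $(B,\bx)$, so it contains some $\by=\bx+(s,t)$ with $s,t\ge0$ and $s+t\le0.1$. The unqualified candidate $(A,(s,0.5+t))$ reaches $\by$ at cost $1$. She is therefore not in $N$, so she can reach $\by^*$, which gives
\[
1\ge2(0.5-s)+10(0.1-t)\ge1+8(0.1-t).
\]
Hence $t=0.1$, $s=0$, and $\by^*\in S$. So $S$ admits every unqualified candidate outside $N$, and makes every false positive that $T$ makes. The two classifiers have the same errors. \qed

\end{document}
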